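# Frozen reference points and the growth of the penalty parameter in Proximal Augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularization proposed by Castelani, Martinez, Martínez and Svaiter against greediness pulls the iterates toward the most feasible point found so far, with a weight of at most $\beta$ times the last residual. A feasible initial point freezes this reference point. We ask whether the penalty parameter then remains bounded, as it does without regularization. We study convergence to a nondegenerate minimizer with the largest allowed weight, multiplier updates at every iteration and accurate subproblem solutions, assuming that the regularization affects the multipliers to first order. Except in one borderline case, the answer is decided by the periodic points of an explicit piecewise linear function of one variable. On one side of the threshold the penalty parameter is always bounded. On the other side, if its initial value is large, it grows geometrically for an open set of initial states. For nondegenerate linear programs this happens for every $\beta$ and almost every initial state. Under a primal-dual error bound, a penalty test that remembers one more iteration restores boundedness.

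**Keywords** Nonlinear programming · Greediness · Augmented Lagrangian method · Regularization · Penalty parameter

## 1 Introduction

Augmented Lagrangian methods are preferred to pure penalty methods because they can converge with a bounded penalty parameter $\rho_k$. Algencan [2] increases $\rho_k$ only when a feasibility-complementarity residual $R_k$ fails the test $R_k\le\tau R_{k-1}$. If the iterates converge to a nondegenerate minimizer, the safeguards contain the multipliers and the subproblems are solved accurately, the test fails finitely many times [2]. The hypotheses were later weakened to the strict Mangasarian-Fromovitz condition with second-order sufficiency [6], to second-order sufficiency alone [9] and, for equality constraints, to noncriticality of the multiplier [11]. Composite problems are treated in [8]. Recent methods keep the same test [1, 5].

Castelani, Martinez, Martínez and Svaiter [7] identified a cause of excessive penalty growth, which they called *greediness*: very infeasible points with low objective values attract the early iterates. They added the term $\frac{\gamma_k}{2}\|x-\bar x^{k-1}\|_2^2$ to the subproblem, where $\bar x^{k-1}$ is the previous iterate of least residual and $\gamma_k\le\beta R_{k-1}$. They proved that the global convergence theory of [2] survives, but did not study the boundedness of $\rho_k$.

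Their reference point has an unusual feature. Once it is a point with zero residual, such as a feasible initial point, no iterate with positive residual can replace it. It may stay far from the solution forever, and then each residual is fed back into the next subproblem at first order. Can the remedy for penalty growth itself make the penalty parameter diverge?

We show that it can, and we determine when. We take $\gamma_k=\beta R_{k-1}$, update the multipliers at every iteration, and work under the nondegeneracy and accuracy hypotheses of [2]. Let $M$ be the Hessian of the optimal value function and $-a$ the derivative of the multipliers with respect to the regularization weight. For $a\neq0$, these data and $\beta$ determine a number $\sigma\in[0,\infty]$.

- If $\tau\sigma>1$, the penalty parameter is bounded. If $\tau\sigma<1$ and $\rho_1$ is large, it grows geometrically for an open set of initial multipliers and weights (Theorem 3.1).
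- If $\beta>\|Ma\|/\|a\|^2$, $\rho_1$ is large and the subproblems are solved exactly near the minimizer, geometric growth occurs for every $\tau$ and almost every initial state, unless some residual vanishes exactly. This exception has measure zero for linear programs, for one active constraint, and when $a$ is not an eigenvector of $M$ (Theorem 3.2).
- With the test $R_k\le\tau\max\{R_{k-1},R_{k-2}\}$, bounded runs with accurate subproblem solutions and eventually inactive safeguards have bounded penalty parameters under a primal-dual error bound. No constraint qualification is needed (Theorem 3.3).

The analyses in [2, 6, 8, 9, 11] contain no regularization term and rest on a one-step contraction, which is lost here. The outer trust regions of [4] inhibit greediness without such a term. The feasible-start method of [1] moves its proximal center at every iteration. We borrow the implicit function description of the multiplier iteration from [3], and the comparison with several past values from nonmonotone line searches [10]. In its simplest form, our recurrence is an absolute-difference equation, and passing to ratios of consecutive terms is a known device for such equations [13].

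Section 2 states the algorithms and Sect. 3 contains the main results. Three examples are analyzed in Sect. 4. Section 5 discusses the scope of the results.

**Notation** The symbol $\|\cdot\|$ denotes the sup norm and its induced matrix norm. We say that $\rho_k$ *grows geometrically* if $\liminf_k k^{-1}\log\rho_k>0$.

## 2 Algorithms

We consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ have locally Lipschitz first derivatives. We write $F=(h,g)$, $y=(\lambda,\mu)$, $\ell(x,y)=f(x)+y^TF(x)$ and

$$L_\rho(x,y)=f(x)+\frac\rho2\Big\{\|h(x)+\lambda/\rho\|_2^2+\|(g(x)+\mu/\rho)_+\|_2^2\Big\}.$$

The safeguarding box is $B=[\lambda_{min},\lambda_{max}]^m\times[0,\mu_{max}]^p$.

**Algorithm 2.1** Let $\tau\in(0,1)$, $\eta>1$, $\beta>0$, $\rho_1>0$, $\gamma_1\ge0$ and $\bar y^1\in B$. Let $\bar x^0=x^0$ and $R_0=\|(h(x^0),g(x^0)_+)\|$. The tolerances $\varepsilon_k\ge0$ tend to zero. For $k=1,2,\dots$:

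**Step 1.** *Subproblem.* Find $x^k$ such that

$$\|\nabla L_{\rho_k}(x^k,\bar y^k)+\gamma_k(x^k-\bar x^{k-1})\|\le\varepsilon_k. \tag{2}$$

**Step 2.** *Residual and multipliers.* Compute

$$u^k=\big(h(x^k),\max\{g(x^k),-\bar\mu^k/\rho_k\}\big),\qquad R_k=\|u^k\|,\qquad y^{k+1}=\bar y^k+\rho_ku^k. \tag{3}$$

Let $\bar y^{k+1}$ be the projection of $y^{k+1}$ onto $B$.

**Step 3.** *Penalty parameter.* If $k>1$ and

$$R_k>\tau R_{k-1}, \tag{4}$$

call iteration $k$ a *failure* and set $\rho_{k+1}=\eta\rho_k$. Otherwise set $\rho_{k+1}=\rho_k$.

**Step 4.** *Reference point and weight.* Set $\bar x^k=x^k$ if $R_k=\min\{R_0,\dots,R_k\}$, and $\bar x^k=\bar x^{k-1}$ otherwise. Set $\gamma_{k+1}=\beta R_k$.

**Remarks**

1. A run is *frozen at $z$* if $\bar x^k=z$ and $R_k>0$ for all large $k$. This happens if $z=x^j$, $R_j=0$ and no later residual vanishes. The case $j=0$ is that of a feasible initial point. Zero residuals also occur later: in Problem 6 of [7], $R_3=0$ at a nonoptimal point.
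2. Algorithm 2.1 is the scheme of [7] without lower-level constraints. The weight is the largest allowed by [7, (17)]. The practical rule [7, (25)] gives the same value when the reference point is kept and $\beta R_k\le1$.
3. We update the multipliers at every iteration, as Algencan does and the theory of [7] permits. The implementation in [7] keeps the multipliers whenever it keeps the reference point. For that rule our question is trivial: in a frozen run $\bar y^k$ is eventually constant, and bounded penalty parameters force this constant to be an exact multiplier at the limit point.

**Algorithm 2.2** Proceed as in Algorithm 2.1, with two changes:

- The weight $\gamma_{k+1}$ is any number in $[0,\beta R_k]$.
- Iteration $k$ is a failure when $k>2$ and

$$R_k>\tau\max\{R_{k-1},R_{k-2}\}. \tag{5}$$

The convergence proofs of [7] use the test only to conclude that $R_k\to0$ when $\{\rho_k\}$ is bounded. This remains true with (5).

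## 3 Boundedness of the penalty parameter

Let $x^*$ be a KKT point of (1) with multiplier $y^*$, and let $z$ be feasible. Let $I$ index the constraints active at $x^*$, including the equalities. Put $J=F_I'(x^*)$ and $H=\nabla^2_{xx}\ell(x^*,y^*)$.

**Assumption A** The second derivatives of $f$ and $F$ are Lipschitz near $x^*$, the rows of $J$ are linearly independent, and $H$ is positive definite on the kernel of $J$. The multipliers of the active inequalities are positive. Moreover, $\lambda_{min}<\lambda_i^*<\lambda_{max}$ and $\mu_i^*<\mu_{max}$ for all $i$.

By the Implicit Function Theorem, for small $(u,\gamma,r)$ the system

$$\nabla_x\ell(x,y)+\gamma(x-z)=r,\qquad F_I(x)=u_I,\qquad y_i=0\quad(i\notin I) \tag{6}$$

has a unique solution $X(u,\gamma,r)$, $Y(u,\gamma,r)$ near $(x^*,y^*)$, with Lipschitz first derivatives. We omit $r$ when it is zero. Define

$$M=-\partial_uY(0,0),\qquad a=-\partial_\gamma Y(0,0). \tag{7}$$

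Their entries outside $I$ vanish. The matrix $M$ is the Hessian of the optimal value with respect to the right-hand side $u$. The vector $a_I$ is obtained by solving $Hw+J^Ta_I=x^*-z$, $Jw=0$.

**Assumption B** $a\ne0$.

When $I\neq\emptyset$, this only excludes $x^*-z$ from a subspace of codimension $|I|$. Assumptions A and B are in force throughout this section, except in Theorem 3.3. Put $b=\beta\|a\|$, $e=a/\|a\|$ and

$$\Phi(s)=\|Me/b+(s-1)e\|,\qquad \sigma=\inf\{s\ge0:\Phi(\Phi(s))=s\}, \tag{8}$$

with $\inf\emptyset=\infty$. The function $\Phi$ is 1-Lipschitz, so $\Phi(s)-s$ is nonincreasing. In particular, if $d=s_0-\Phi(s_0)>0$, then

$$\Phi(s)\le s-d\ \text{ for } s\ge s_0,\qquad \Phi([0,T])\subset[0,T-d]\ \text{ for all large }T. \tag{9}$$

A run of Algorithm 2.1 is *regular* if it is frozen at $z$, $x^k\to x^*$ and $\varepsilon_k=o(R_k)$. The last two conditions are those of the boundedness theory of [2].

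Lemma 3.1 supplies runs that stay near $x^*$. We write $\Gamma=\beta\eta\operatorname{diam}B$. The letter $C$ denotes constants that do not depend on $k$, $\rho_1$, $\bar y^1$ or $\gamma_1$.

**Lemma 3.1** *Let $\rho$ be large enough. For every $(\bar y,\gamma)\in B\times[0,\Gamma/\rho]$, the equation*

$$\rho u=Y(u,\gamma)-\bar y \tag{10}$$

*has a unique solution with $\|u\|\le\operatorname{diam}B/\rho$, which depends continuously on $(\bar y,\gamma)$. The point $X(u,\gamma)$ is a strict local minimizer of $L_\rho(\cdot,\bar y)+\frac\gamma2\|\cdot-z\|_2^2$. At this point, Step 2 produces the vector $u$ and the multiplier $Y(u,\gamma)\in B$.*

*Proof* On the indicated ball, $Y(u,\gamma)$ belongs to $B$ and its components for active inequalities are positive. Hence $u\mapsto(Y(u,\gamma)-\bar y)/\rho$ maps the ball into itself, with Lipschitz constant $O(1/\rho)$. This proves the first assertion.

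Let $x=X(u,\gamma)$. For an active inequality, $g_i(x)=u_i>-\bar y_i/\rho$. For an inactive one, $u_i=-\bar y_i/\rho>g_i(x)$. So Step 2 produces $u$ and $Y(u,\gamma)$, and $x$ is stationary by (6). The Hessian of the subproblem at $x$ is

$$\nabla^2_{xx}\ell(x,Y(u,\gamma))+\gamma\,\mathrm{Id}+\rho F_I'(x)^TF_I'(x).$$

It is positive definite for large $\rho$, by continuity and because $H+\rho_0J^TJ$ is positive definite for some $\rho_0$. □

For large $\rho_1$, an *initial state* is a pair $(\bar y^1,\gamma_1)\in B\times[0,\Gamma/\rho_1]$. Its *local run* is obtained from Algorithm 2.1 by holding the reference point at $z$ and always choosing the minimizer of Lemma 3.1. It is well defined, since $\gamma_{k+1}=\beta R_k\le\Gamma/\rho_{k+1}$. We have $R_k\to0$ whether or not $\{\rho_k\}$ is bounded, so $x^k\to x^*$.

If $R_k>0$ for all $k\ge1$, the local run is a regular run of Algorithm 2.1 from $x^0=z$. For a convex problem it is then the only run with exact subproblem solutions. If $f(z)>f(x^*)$, it also satisfies the descent condition [7, (16)], because its subproblem values are $f(x^*)+O(1/\rho_1)$.

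In a local run we reuse the symbol $R_0$ for $\gamma_1/\beta$, so that $\gamma_k=\beta R_{k-1}$ for all $k\ge1$. The next lemma shows that each residual depends on the two preceding ones.

**Lemma 3.2** *In a local run, for all $k\ge2$,*

$$\|\rho_ku^k-Mu^{k-1}-b(R_{k-2}-R_{k-1})e\|\le\delta_k(R_{k-1}+R_{k-2}), \tag{11}$$

*with $\delta_k=C/\rho_k$. In a regular run,*

$$\rho_ku^k+M(u^k-u^{k-1})-b(R_{k-2}-R_{k-1})e=o(R_k+R_{k-1}+R_{k-2}), \tag{12}$$

*and, if $\rho_k\to\infty$, then (11) holds for large $k$ with $\delta_k\to0$.*

*Proof* Let $G(u,\gamma)=Y(u,\gamma)-y^*+Mu+\gamma a$. In a local run, (10) gives

$$\rho_ku^k+M(u^k-u^{k-1})-b(R_{k-2}-R_{k-1})e=G(u^k,\gamma_k)-G(u^{k-1},\gamma_{k-1}). \tag{13}$$

Both arguments of $G$ lie in a ball of radius $O(1/\rho_k)$ about the origin. Since $G(0)=0$ and $G'(0)=0$, the Lipschitz constant of $G$ on this ball is $O(1/\rho_k)$. So the right-hand side has norm at most $C(R_k+R_{k-1}+R_{k-2})/\rho_k$.

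In a regular run $R_k\to0$. This follows from Step 3 if $\{\rho_k\}$ is bounded, and from the feasibility of $x^*$ otherwise. Thus $\gamma_k\to0$. For $i\notin I$ and large $k$ we have $g_i(x^k)<u_i^k$, so $y_i^{k+1}=0$. By (2) and linear independence, $y^{k+1}\to y^*$. Consequently, $\bar y^{k+1}=y^{k+1}$ and $F_I(x^k)=u_I^k$ for large $k$. Therefore, for some $r^k$ with $\|r^k\|\le\varepsilon_k$,

$$y^{k+1}=Y(u^k,\gamma_k,r^k)=y^*-Mu^k-bR_{k-1}e+o(R_k+R_{k-1}).$$

Subtracting consecutive equalities gives (12).

For large $\rho_k$, both (12) and (13) imply $R_k\le C(R_{k-1}+R_{k-2})/\rho_k$. Moving $Mu^k$ into the error term gives (11). □

We may assume that $\delta_k$ is nonincreasing and that $1/\rho_k\le\delta_k\le\min\{1,b/2\}$. With $K=\|M\|+b+1$, (11) implies

$$\|\rho_ku^k-bR_{k-2}e\|\le KR_{k-1}+\delta_kR_{k-2}, \tag{14}$$

$$\tfrac b2R_{k-2}-KR_{k-1}\le\rho_kR_k\le K(R_{k-1}+R_{k-2}). \tag{15}$$

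When $R_k>0$, define $t_k=R_{k-1}/R_k$. A failure means that $t_k<1/\tau$. Lemma 3.3 explains why increasing the penalty parameter need not prevent further failures: this parameter cancels from the evolution of $t_k$.

**Lemma 3.3** *For every $T>0$ there exists $C_T$ with the following property. If (11) holds at $k$, $k+1$ and $k+2$, and if $R_k>0$, $t_k\le T$ and $\delta_k\le1/C_T$, then $R_{k+2}>0$ and*

$$|t_{k+2}-\Phi(t_k)|\le C_T\delta_k.$$

*Proof* Write $\delta=\delta_k$ and $\theta=bR_{k-2}/(\rho_kR_k)$. Dividing (14) by $\rho_kR_k$ gives

$$\|u^k/R_k-\theta e\|\le KT\delta+\delta\theta/b.$$

Since $u^k/R_k$ and $e$ have norm one, $\theta=1+O(\delta)$ and $u^k/R_k=e+O(\delta)$. Then (11) at $k+1$ yields

$$\rho_{k+1}R_{k+1}/R_k=b\,\Phi(t_k)+O(\delta). \tag{16}$$

In particular, $R_{k+1}/R_k=O(\delta)$. So iteration $k+1$ is not a failure, and $\rho_{k+2}=\rho_{k+1}$. Now (14) at $k+2$ yields

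$$\rho_{k+1}R_{k+2}/R_k=b+O(\delta). \tag{17}$$

Dividing (16) by (17) completes the proof. □

We can now locate the threshold.

**Theorem 3.1** *Suppose that Assumptions A and B hold.*

1. *If $\tau\sigma>1$, then $\{\rho_k\}$ is bounded in every regular run.*
2. *If $\tau\sigma<1$ and $\rho_1$ is large enough, there is a nonempty, relatively open set of initial states whose local runs are regular runs from $x^0=z$ and satisfy $\rho_k\ge\rho_1\eta^{(k-2)/4}$ for all $k$.*

*Proof* For the first part, suppose that $\rho_k\to\infty$, so that $t_k<1/\tau$ infinitely often. We show that $\sigma\le1/\tau$, considering two cases.

Assume first that $\Phi(s)\ge s$ for all $s\ge0$, and let $t=\liminf t_k\le1/\tau$. Whenever $t_k>2K/b$, (15) at $k+1$ and $k+2$ gives

$$\frac1{t_{k+2}}\le\frac K{\rho_{k+2}}+\frac{KR_k}{\rho_{k+1}R_{k+1}}\le\frac K{\rho_{k+2}}+\frac K{bt_k/2-K}.$$

Hence $t_k$ is bounded along any subsequence on which $t_{k+2}\to t$. Passing to a further subsequence, $t_k\to s\ge t$. By Lemma 3.3, $t=\Phi(s)\ge s$. So $t=s$ is a fixed point of $\Phi$, and $\sigma\le1/\tau$.

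Assume now that $\Phi(s_0)<s_0$ for some $s_0$, and take $T\ge1/\tau$ as in (9). Choose a parity of $k$ for which there are infinitely many failures. By (9) and Lemma 3.3, the ratios of this parity eventually stay in $[0,T]$, and their set $\Omega$ of limit points satisfies $\Phi(\Omega)=\Omega$. Since $\Phi$ is 1-Lipschitz, preimages in $\Omega$ of $\min\Omega$ and $\max\Omega$ are at distance at least $\max\Omega-\min\Omega$. Thus $\Phi$ fixes or exchanges these two points. Therefore $\sigma\le\min\Omega\le1/\tau$.

For the second part, choose $s\in(0,1/\tau)$ with $\Phi(\Phi(s))=s$ and $\Phi(s)>0$. If $\Phi$ has no zero in $[0,\infty)$, this is possible by the definition of $\sigma$. If $\Phi(s_0)=0$ with $s_0\ge0$, then $\Phi(s)=|s-s_0|$ and any small $s>0$ will do. Fix $\kappa>0$ with

$$2\kappa<\min\{s,\ \Phi(s),\ 1/\tau-s\}.$$

Take $\gamma_1=\Gamma/(2\rho_1)$, $u^1=s\gamma_1a/\rho_1$ and $\bar y^1=Y(u^1,\gamma_1)-\rho_1u^1$. The last vector is $y^*+O(1/\rho_1)$ and vanishes outside $I$, so it belongs to $B$. For this state, $\rho_1R_1=sbR_0$, and (14) gives $\rho_1R_2=bR_0(1+O(1/\rho_1))$. Hence the relatively open set of states with $R_2>0$ and $|t_2-s|<\kappa$ is nonempty.

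For any state in this set, we claim that

$$R_{2+2j}>0\quad\text{and}\quad|t_{2+2j}-\Phi^j(s)|<2\kappa\qquad\text{for all }j\ge0, \tag{18}$$

where $\Phi^j$ is the $j$-th iterate of $\Phi$. Suppose that (18) holds for $j\le i$. Then iteration $2+2j$ is a failure for every even $j\le i$, so $\rho_{2+2j}\ge\rho_1\eta^{j/2}$ for $j\le i$. Apply Lemma 3.3 with $T=s+\Phi(s)+2\kappa$. We obtain $R_{4+2i}>0$ and, since $\Phi$ is 1-Lipschitz,

$$|t_{4+2i}-\Phi^{i+1}(s)|<\kappa+\frac C{\rho_1}\sum_{j\ge0}\eta^{-j/2}<2\kappa$$

for large $\rho_1$. This proves (18).

The ratios in (18) are positive, so $R_k>0$ for all $k\ge1$. Iterations $2,6,10,\dots$ are failures, which gives the bound on $\rho_k$. □

Under a stronger inequality, divergence is the rule. It is triggered by a single failure, and also by the choice $\gamma_1=0$ made in [7].

**Theorem 3.2** *Suppose that Assumptions A and B hold and that $\Phi(1/\tau)<1/\tau$. The latter is true for every $\tau$ if $\beta>\|Ma\|/\|a\|^2$. Then, for $\rho_1$ large enough:*

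1. *In a local run, either there are no failures or $\rho_k$ grows geometrically. The second alternative holds whenever $\gamma_1=0$ and $\bar y^1\ne y^*$.*
2. *The initial states whose local runs have no failures form a set of Lebesgue measure zero.*
3. *For almost every initial state, the local run is a regular run from $x^0=z$, provided that one of the following holds: $a$ is not an eigenvector of $M$; $|I|=1$; (1) is a linear program. In the first case, every local run with $R_1R_2>0$ is regular.*

*Proof* The condition on $\beta$ says that $\Phi(1)<1$, which implies $\Phi(1/\tau)<1/\tau$ by (9). Put $d=1/\tau-\Phi(1/\tau)$.

*Part 1.* We prove a stronger claim: given $T_0$, if $\rho_1$ is large enough and $R_k>0$, $t_k\le T_0$ for some $k\ge1$, then $\rho_k$ grows geometrically.

If $k=1$, (15) gives $R_2\le K(1+T_0)R_1/\rho_1$. So $\rho_3=\rho_1$, $\rho_1R_3\ge bR_1/4$ and $t_3\le4K(1+T_0)/b$. We may therefore assume that $k\ge2$ and $t_k\le T$, with $T$ as in (9) for $s_0=1/\tau$.

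Take $\rho_1$ so large that the error in Lemma 3.3 is at most $d/2$. Then $t_k,t_{k+2},t_{k+4},\dots$ stay in $[0,T]$. This sequence decreases by at least $d/2$ after each index that is not a failure. So any $\lfloor2T/d\rfloor+1$ consecutive terms include a failure, and the claim follows.

At a failure we have $t_k<1/\tau$. If $\gamma_1=0$ and $\bar y^1\neq y^*$, then $R_1>0$ by (10), and $t_1=0$. This proves Part 1.

*Part 2.* We show that two runs without failures and with the same $u^1\neq0$ must coincide. Consider one such run and write $\rho=\rho_1$. If $R_k$ were its first zero residual with $k\ge1$, then $R_{k+1}=0$, contradicting (15) at $k+1$. By the claim, $t_k>T_0$ for all $k\ge1$.

Let $\Xi=\{\xi:\|\xi\|_1\le1,\ \xi^Te=1\}$. Since the sup norm is polyhedral, there is $\omega>0$ such that

$$\|u\|=\max_{\xi\in\Xi}\xi^Tu\quad\text{whenever}\quad\big\|u/\|u\|-e\big\|\le\omega. \tag{19}$$

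We also require $\omega\|M\|\le\alpha$, where $\alpha=bd/2$. Choosing first $T_0\ge1/\tau$ and then $\rho$ large, (14) gives $\|u^k/R_k-e\|\le\omega$ for all $k\ge2$. By (11) and (9), for $k\ge3$,

$$\rho R_k\le bR_{k-1}\Phi(t_{k-1})+\alpha R_{k-1}+\frac C\rho(R_{k-1}+R_{k-2})\le\Big(b+\frac C\rho\Big)R_{k-2}. \tag{20}$$

Suppose that a second run without failures, marked with tildes, has $\tilde u^1=u^1$ and $\tilde\gamma_1<\gamma_1$. Put $v^k=u^k-\tilde u^k$ and $\Delta_k=R_k-\tilde R_k$. Then $\Delta_0>0$, $\Delta_1=0$ and $v^1=0$. For $k\ge2$, define $E^k$ by

$$\rho v^k=b\Delta_{k-2}e+\Delta_{k-1}(Me-be)+E^k. \tag{21}$$

Subtract the two copies of (13), and use the Lipschitz bound on $G$ together with $|\Delta_{k-1}|\le\|v^{k-1}\|$. This gives first $\|v^k\|\le C(\|v^{k-1}\|+|\Delta_{k-2}|)/\rho$, and then

$$\|E^k\|\le C\|v^{k-1}-\Delta_{k-1}e\|+\frac C\rho\big(|\Delta_{k-1}|+|\Delta_{k-2}|\big). \tag{22}$$

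By (19) and the convexity of $\Xi$, there is $\xi_k\in\Xi$ with $\Delta_k=\xi_k^Tv^k$. Moreover, $\xi_k^T(Me-be)\le b(\Phi(1/\tau)-1/\tau)=-2\alpha$. Thus

$$\rho\Delta_k=b\Delta_{k-2}-\alpha_k\Delta_{k-1}+\xi_k^TE^k,\qquad 2\alpha\le\alpha_k\le K. \tag{23}$$

From (21) and (23), $\rho\|v^k-\Delta_ke\|\le2K|\Delta_{k-1}|+2\|E^k\|$. Substituting in (22), we find $C_0$, independent of $\rho$, such that

$$\|E^2\|\le\frac{C_0}\rho\Delta_0,\qquad\|E^{k+1}\|\le\frac{C_0}\rho\big(|\Delta_{k-1}|+|\Delta_k|+\|E^k\|\big). \tag{24}$$

Let $D_k=(-1)^k\Delta_k$ and $C_1=C_0(1+\alpha)$. We prove by induction that, for $k\ge2$,

$$D_{k-2}\ge0,\qquad D_{k-1}\ge0,\qquad\|E^k\|\le\alpha D_{k-1}+\frac{C_1}\rho D_{k-2}. \tag{25}$$

This holds for $k=2$. If it holds for $k$, then (23) gives

$$\rho D_k\ge\alpha D_{k-1}+(b-C_1/\rho)D_{k-2}. \tag{26}$$

For large $\rho$, it follows that $0\le D_{k-2}/\rho\le2D_k/b$. By (24),

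$$\|E^{k+1}\|\le\frac{C_1}\rho D_{k-1}+\frac{C_0}\rho\Big(1+\frac{2C_1}b\Big)D_k,$$

which gives (25) for $k+1$ when $\rho$ is large.

By (26), $D_2$ and $D_3$ are positive. Hence $D_k\ge cq^k$ for $k\ge2$, where $c>0$ and $q$ is the positive root of $\rho q^2=\alpha q+b-C_1/\rho$. Since $q\ge\sqrt{b/(2\rho)}$, for large $\rho$ the number $\rho q^2$ exceeds the factor $b+C/\rho$ in (20). So $R_k$ and $\tilde R_k$ are both $o(q^k)$, a contradiction.

The states without failures form a compact set. Its image under $(\bar y^1,\gamma_1)\mapsto(u^1,\gamma_1)$ is compact and meets each line $u^1=\text{constant}\ne0$ at most once. By Fubini's theorem, the image is null. The inverse map is Lipschitz by (10), so the set itself is null.

*Part 3.* We must show that $R_k>0$ for all $k\ge1$. If $a$ is not an eigenvector of $M$, then $\Phi$ has a positive minimum. Suppose that $R_k>0=R_{k+1}$ for some $k\ge2$. Then $t_k\le2K/b$ by (15), and Lemma 3.3 gives $t_{k+2}>0$, a contradiction. So $R_1R_2>0$ suffices.

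The condition $R_1=0$ means $u^1=0$. The condition $R_2=0$ means $Y(u^1,\gamma_1)=Y(0,\beta R_1)$, which has at most one solution $\gamma_1$ for each $u^1$, because $a\neq0$. Both conditions define null sets.

In the other two cases, consider the map $\Psi(u,\gamma)=(Y_I(u,\gamma),\beta\|u\|)$, which produces the next state. Here $u\in\mathbb R^{m+p}$ at the first iteration and $u\in\mathbb R^I$ afterwards. Outside a closed null set, $\|u\|=|u_i|$ locally for a single index $i$.

- If $|I|=1$, then $\Psi$ is a submersion there, because $\partial_\gamma Y_I\ne0$.
- For a linear program, $J$ is invertible and $Y_I(u,\gamma)=y_I^*-\gamma(JJ^T)^{-1}(u_I-F_I(z))$. So $\Psi$ is a submersion there if also $\gamma\neq0$ and $u_i\ne F_i(z)$.

Thus preimages of null sets under $\Psi$ are null. The same holds for the map $(\bar y,\gamma)\mapsto(u,\gamma)$ defined by (10). Composing these maps, $u^k=0$ defines a null set of initial states for each fixed sequence $\rho_1,\dots,\rho_k$. There are only countably many such sequences. □

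Even when the penalty parameter is bounded, freezing has a cost. The classical convergence factor $O(1/\rho)$ [3] is replaced by one of order $1/\sqrt\rho$.

**Proposition 3.1** *Suppose that Assumptions A and B hold and that a regular run has $\rho_k=\rho\ge2\|M\|+1$ for all large $k$. Then $\limsup_kR_k^{1/k}=\sqrt{b/\rho}+O(1/\rho)$, where the constant depends only on $b$ and $\|M\|$.*

*Proof* Let $q$ be the upper limit. Taking norms in (12) and using induction, $q$ is at most the positive root of $(\rho-\|M\|)s^2=(\|M\|+b)s+b$.

If $s>q$, then $R_ks^{-k}\to0$, so infinitely many $k$ satisfy $R_{k+1}\le sR_k$ and $R_{k+2}\le s^2R_k$. Using (12) at $k+2$ for these indices gives $b\le(\rho+\|M\|)s^2+(\|M\|+b)s$. So $q$ is at least the positive root of the corresponding equation. Both roots are $\sqrt{b/\rho}+O(1/\rho)$. □

Finally, we show that (5) removes the divergence, whether or not the reference point freezes. Assumptions A and B are now dropped. Let

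$$N_k=\|\nabla_x\ell(x^k,y^{k+1})\|+\|h(x^k)\|+\|\min\{-g(x^k),\mu^{k+1}\}\|.$$

We assume that there are nonempty closed sets $S$ and $\Lambda$ such that every element of $S\times\Lambda$ is a KKT pair and

$$\operatorname{dist}(x^k,S)+\operatorname{dist}(y^{k+1},\Lambda)=O(N_k). \tag{27}$$

This holds if $(x^k,y^k)$ converges to a KKT pair whose multiplier is noncritical, in particular to one satisfying the second-order sufficient condition [12, Proposition 1.43]. It also holds for bounded primal-dual sequences on any solvable convex quadratic program, by the upper Lipschitz continuity of polyhedral multifunctions [14].

**Theorem 3.3** *Let $\{x^k\}$ be a bounded sequence generated by Algorithm 2.2. Assume that $\varepsilon_k=O(R_k+R_{k-1})$, that $y^k\in B$ for large $k$, and that (27) holds. Then $\{\rho_k\}$ is bounded and $R_k=O(\tau^{k/2})$.*

*Proof* Here constants may depend on the run. By (3), $|\min\{-g_i(x^k),\mu_i^{k+1}\}|\le R_k$. The reference points are bounded, so (2) gives $N_k\le C(R_k+R_{k-1})$.

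Let $\hat x\in S$ be nearest to $x^k$, and let $\hat y\in\Lambda$ be nearest to $y^k$. By (3),

$$(y^{k+1})^TF(x^k)=(y^{k+1})^Tu^k,\qquad\hat y^TF(x^k)\le\hat y^Tu^k.$$

Taylor's formula and (27) then give

$$f(\hat x)\ge\ell(\hat x,y^{k+1})\ge f(x^k)+(y^{k+1})^Tu^k-CN_k^2,$$

$$f(x^k)+\hat y^Tu^k\ge\ell(x^k,\hat y)\ge f(\hat x)-CN_k^2.$$

Adding, we get $(y^{k+1}-\hat y)^Tu^k\le CN_k^2$. For large $k$ we have $y^{k+1}=y^k+\rho_ku^k$ and $\|y^k-\hat y\|\le CN_{k-1}$. Therefore,

$$\rho_kR_k^2\le C(N_{k-1}R_k+N_k^2)\le C(R_k+R_{k-1}+R_{k-2})^2.$$

If (5) holds, this implies $\rho_k\le C(1+2/\tau)^2$. So there are finitely many failures, and both assertions follow. □

## 4 Examples

The following results are obtained analytically. In each problem the safeguards are chosen as in Assumption A.

**Problem 1**

$$\text{Minimize }\ \tfrac12(x_1-1)^2+(x_2-1)^2\quad\text{subject to}\quad x_1\le0,\quad x_2\le0.$$

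Initial point: $z=(-1,-1)$.

*Results* Here $x^*=0$, $y^*=(1,2)$, $M=\operatorname{diag}(1,2)$, $a=(1,1)$ and

$$\Phi(s)=\max\{|s-1+1/\beta|,\ |s-1+2/\beta|\}.$$

- If $\beta<2$, then $\Phi(s)>s$ for all $s\ge0$, so $\sigma=\infty$. Every regular run has bounded penalty parameters.
- If $\beta>2$, take $\gamma_1=0$, any $\bar y^1\ne y^*$, a large $\rho_1$ and exact subproblem solutions. By (11), $\rho_1R_2\ge(\beta-2-\delta_2)R_1>0$. Since $a$ is not an eigenvector of $M$, Theorem 3.2 shows that Algorithm 2.1 produces geometric growth, for every $\tau$ and $\eta$.

**Problem 2** (Problem 5 of [7])

$$\text{Minimize }\ -\sum_{i=1}^{50}(x_i^8+x_i)\quad\text{subject to}\quad\sum_{i=1}^{50}x_i^2-1\le0.$$

Initial point: $z=(0.1,\dots,0.1)$.

*Results* With one active constraint, $M$ and $a$ reduce to numbers and $\Phi(s)=|s-1+M/b|$. Hence $\sigma=\infty$ if $\beta|a|<M$, and $\sigma=0$ otherwise. The threshold does not depend on $\tau$, and no $\beta>0$ is safe when $M\le0$.

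- At the local minimizer $x_i^*=1/\sqrt{50}$ we have $M=\sqrt{50}/4-12/50^3$ and $a=(1-1/\sqrt2)/2$. The threshold is $\beta=M/a\approx12.07$.
- Below it, every regular run has bounded penalty parameters. Above it, for large $\rho_1$, almost every initial state gives a regular run with geometric growth.

The experiment reported in [7] uses a relaxed rule that releases a feasible $x^0$, so it is not one of these runs.

**Problem 3**

$$\text{Minimize }\ -x\quad\text{subject to}\quad x\le0.$$

Initial point: $z=-1$.

*Results* For every linear program satisfying Assumption A and every feasible $z\ne x^*$, we have $M=0$ and $a_I=J^{-T}(x^*-z)\ne0$. So Theorem 3.2 applies for all $\beta>0$. Problem 3 shows that making the weight vanish faster does not help either.

**Proposition 4.1** *Let $\varphi$ be nondecreasing and $\beta$-Lipschitz, with $\varphi(0)=0$ and $\varphi(R)>0$ for $R>0$. Apply Algorithm 2.1 to Problem 3 with $\gamma_{k+1}=\varphi(R_k)$, $\bar\mu^1=0$, $\gamma_1=0$, $\varepsilon_k\le\gamma_k/20$ and*

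$$\rho_1\ge\max\Big\{20,\ \frac{2\beta}{\tau(1-\tau)}\Big\}.$$

*If no iterate is exactly the solution, then every odd iteration $k\ge3$ is a failure. Such runs exist when $\varepsilon_k=\gamma_k/20$.*

*Proof* Put $w_k=1-\bar\mu^k$. Assume inductively that $0\le w_k\le1$, $\gamma_k\le1/8$ and $\bar x^{k-1}=-1$. Condition (2) reads

$$1-\mu^{k+1}=\gamma_k(1+x^k)-r_k,\qquad|r_k|\le\gamma_k/20.$$

This is incompatible with $\mu^{k+1}=0$, which would imply $x^k\le0$. So $u^k=x^k$ and $(\rho_k+\gamma_k)x^k=w_k-\gamma_k+r_k$. Hence $0<R_k=|x^k|\le1/\rho_1$, and

$$\rho_kR_k=|w_k-w_{k+1}|,\qquad0.9\gamma_k\le w_{k+1}\le1.1\gamma_k.$$

Since $\gamma_{k+1}\le\beta/\rho_1\le1/8$, the induction continues.

Let $\theta=1.1\beta/\rho_1$, so that $\theta<\min\{\tau,1-\tau,1/7\}$. Suppose that $k$ is even and $w_k\le2w_{k+1}$. This is true for $k=2$, because $w_2=0$. Then $\rho_kR_k\le w_{k+1}\le\theta\rho_1R_{k-1}$, so $\rho_{k+1}=\rho_k$. Consequently,

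$$R_{k+1}\ge\frac{w_{k+1}-w_{k+2}}{\rho_k}\ge R_k-\frac{1.1\varphi(R_k)}{\rho_1}\ge(1-\theta)R_k>\tau R_k,$$

and iteration $k+1$ is a failure. The second lower bound also gives $\varphi(R_{k+1})\ge(1-\theta)\varphi(R_k)$. Thus $w_{k+3}\ge0.9(1-\theta)\varphi(R_k)\ge w_{k+2}/2$, which is the hypothesis for $k+2$.

Finally, $x^1=1/\rho_1\neq0$. For $k\ge2$, a positive tolerance admits an interval of points $x^k$, so zero can be avoided. □

## 5 Final remarks

With a frozen reference point, the residual can make its progress in pairs of iterations. The usual test reads the pause within each pair as evidence that the penalty parameter is too small. Increasing the parameter does not remove the pause, whereas the test (5) accepts it.

The iterates themselves still converge quickly. In the runs of Theorem 3.1(2), (17) shows that $\log(1/R_k)$ is of order $k^2$ for even $k$, while $\log\rho_k$ is of order $k$. What is lost is a bound on the penalty parameter that is independent of the required accuracy. We have not measured this effect in finite precision.

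The following cases are not settled here:

- The borderline $\tau\sigma=1$, and the case $a=0$.
- The measure of the set of bounded runs when $\sigma<1/\tau\le\Phi(1/\tau)$.
- The behavior of the test (4) when the reference point moves infinitely often, or when the weights are forced to be nonincreasing, as in the first algorithm of [7].
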